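\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Optimal triangulations of saddles with random vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how well a function can be approximated on a triangulation whose vertices must be taken from a random sample. For definite quadratic functions the largest hole in the sample decides the matter: a Poisson process admits no piecewise linear (pwl.)\ approximation of bounded error, and $N$ points in a bounded domain lose a logarithmic factor. We show that saddles are not subject to this obstruction. For $F(x,y)=xy$ there is a critical constant $0<\tau_c<\infty$ such that a Poisson process of intensity $\lambda$ almost surely carries a triangulation of the whole plane with $L_\infty$-error at most $\eps$ if $\lambda\eps>\tau_c$, and carries none if $\lambda\eps<\tau_c$. As $\lambda\eps\to\infty$, the attainable triangle density tends to the optimum $\frac{3\sqrt3}{32\eps}$ that Burlacu, Hager and Hildebrand found for freely placed vertices. For $C^{2,\alpha}$ functions of $n\ge2$ variables we prove a dichotomy: the best pwl.\ interpolation at $N$ random points has error $O(N^{-2/n})$ if the Hessian is nowhere definite, and error of exact order $(\log N/N)^{2/n}$ otherwise.
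\end{abstract}

\section{Introduction}

We study piecewise linear (pwl.)\ approximations $f$ of a function $F$ in the $L_\infty$-norm, with the saddle $F(x,y)=xy$ as the main example. Burlacu, Hager and Hildebrand \cite{BHH} recently determined the smallest triangle density that allows an error of $\eps$ for this function. Their vertices can be put anywhere. We ask what remains of their result when the vertices have to be selected from a given random set.

\paragraph{Scope: Random Vertices}
On $\R^n$ the given set is a homogeneous Poisson process $\Pi_\lambda$ of intensity $\lambda$. On a bounded domain it consists of $N$ independent uniform points. The triangulation may depend on the sample and on $F$, and it may leave points unused. Its simplices must meet face to face.

\paragraph{Holes in the Sample}
A Poisson process misses arbitrarily large balls, and a simplex containing the center of such a ball is long. For a definite quadratic function, a long simplex has a large error. For $xy$ this need not be so. The pseudo-Euclidean motions
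\[
(x,y)\mapsto(mx,y/m)
\]
preserve area and approximation error \cite{Pottmann,BHH}, so an optimal triangle can be stretched until it spans any given hole. These motions also preserve the law of $\Pi_\lambda$. The difficulty is to do this for all holes at once. Stretched triangles force their neighbors to be stretched, these run into new holes of their own shape, and the process might never stop.

\paragraph{Goal of This Paper}
We want to know whether it stops, how many triangles are then needed, and for which functions the holes of a random sample can be neutralized in this way.

\paragraph{Reduction to a Field of Norms}
We do not place triangles one by one. We assign to each point a Euclidean norm, obtained from a fixed one by a pseudo-Euclidean motion. If the norm varies slowly and the sample is dense with respect to it, a suitable triangulation exists. Finding such a field of norms is a percolation problem, in which the amount of stretching is an additional coordinate.

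\subsection{Related Work}

\paragraph{Definite case}
Optimal triangulations with free vertices are described in \cite{Pottmann,Atariah}. For random vertices, Glasauer and Schneider \cite{GS} showed that the convex hull of $N$ random points on a smooth, positively curved convex hypersurface of dimension $n$ has Hausdorff error of order $(\log N/N)^{2/n}$. Krieg and Sonnleitner \cite{KS} characterized the worst-case recovery error on Sobolev balls for arbitrary sample sets. In $L_\infty$ it is governed by the largest hole, so random points lose the same logarithm whatever the algorithm. Their lower bound uses a bump function, whose Hessian is definite somewhere, and thus does not conflict with our results.

\paragraph{Indefinite case}
For $xy$, Pottmann et al.\ \cite{Pottmann} proved that the optimal density of interpolations is $\frac1{2\sqrt5\eps}$. Atariah, Rote and Wintraecken \cite{Atariah} lowered the density by letting the vertices deviate from the surface, and the optimum for general, possibly discontinuous, approximations is $\frac{3\sqrt3}{32\eps}$ \cite{BHH}. The idea of adapting a triangulation of scattered points to the function, using thin triangles if necessary, is classical \cite{DLR,Rippa}. For random vertices, however, we know of no earlier bound better than the rate $(\log N/N)^{2/n}$ given by the largest hole. Delaunay decompositions for indefinite forms were developed in \cite{DMS} for points in spacelike position, a condition that a Poisson process violates.

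\paragraph{Percolation and meshing}
Our construction of the lowest surface that avoids all holes follows the Lipschitz percolation argument of Dirr et al.\ \cite{DDGHS}. The closest relative of Theorem~\ref{thm:transition} is the result of Angel et al.\ \cite{AHKWW} that a square can be tiled by dyadic rectangles of equal area when each is available with sufficiently high probability. In both works the sites or tiles are independent. Ours are not, because regions of different shapes can be empty on account of the same hole. Lemma~\ref{lem:thin} is the new step that overcomes this. To pass from norms to simplices we use the method of perturbing vertices until local Delaunay triangulations agree \cite{BWY,BDG}.

\paragraph{Contributions}
Table~\ref{tab:summary} compares the two cases. A symmetric matrix is called \emph{definite} if it is positive definite or negative definite. In particular, singular matrices are not definite. Throughout, $n\ge2$.

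\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Hessian definite somewhere & Hessian nowhere definite\\
 & (known mechanism) & (new)\\
\midrule
Quadratic on $\R^n$, vertices in $\Pi_\lambda$ & $\infty$ & $O(\lambda^{-2/n})$\\
$C^{2,\alpha}$ function, $N$ points & $\Theta((\log N/N)^{2/n})$ & $O(N^{-2/n})$\\
The same with $n=2$, $\det D^2F\not\equiv0$ & $\Theta(\log N/N)$ & $\Theta(1/N)$\\
\bottomrule
\end{tabular}
\caption{Almost sure error of the best pwl.\ interpolation with random vertices.}
\label{tab:summary}
\end{table}

\begin{theorem}[Quadratic functions]\label{thm:quadratic}
Let $F$ be a quadratic function on $\R^n$ with Hessian $H$. If $H$ is not definite, then almost surely $\Pi_\lambda$ is the vertex set of a triangulation of $\R^n$ whose interpolation error is at most $C_n\|H\|\lambda^{-2/n}$. If $H$ is definite, then almost surely no pwl.\ function with vertices in $\Pi_\lambda$ is at finite distance from $F$.
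\end{theorem}
\noindent\emph{Proof in Section~\ref{sec:pf-quadratic}.}

\begin{theorem}[Phase transition]\label{thm:transition}
Let $F(x,y)=xy$. There is a constant $\tau_c$ with $\frac1{256\sqrt3}\le\tau_c<\infty$ such that an $\eps$-triangulation of $\R^2$ on $\Pi_\lambda$ exists with probability $1$ if $\lambda\eps>\tau_c$, and with probability $0$ if $\lambda\eps<\tau_c$. Continuous approximations and interpolations have thresholds of the same kind, which lie in $[\tau_c,2\tau_c]$.
\end{theorem}
\noindent\emph{Proof in Section~\ref{sec:pf-transition}.}

\begin{theorem}[Optimal triangle density]\label{thm:density}
Let $F(x,y)=xy$ and $\theta>0$. If $\lambda\eps$ is sufficiently large in terms of $\theta$, then almost surely $\Pi_\lambda$ carries an $\eps$-triangulation of $\R^2$ of density at most $(1+\theta)\frac{3\sqrt3}{32\eps}$, and an interpolating $\eps$-triangulation of density at most $(1+\theta)\frac1{2\sqrt5\eps}$.
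\end{theorem}
\noindent\emph{Proof in Section~\ref{sec:pf-density}.} By \cite{BHH,Pottmann}, neither constant can be lowered, even with free vertices.

\begin{theorem}[Smooth functions]\label{thm:smooth}
Let $\Omega\subset\R^n$ be bounded and open, and let $K\subset\Omega$ be a nonempty compact set that is the closure of its interior. Let $F\in C^{2,\alpha}(\Omega)$ with $0<\alpha\le1$. Let $E_N$ be the least interpolation error of a triangulation that covers $K$, lies in $\Omega$, and has its vertices among the first $N$ of a sequence of independent uniform points in $\Omega$. There are constants $c,C>0$ such that almost surely the following hold for all large $N$.
\begin{enumerate}
\item[(a)] If $D^2F$ is definite at no point of $K$, then $E_N\le CN^{-2/n}$, and at most $CN$ simplices suffice for this bound.
\item[(b)] Otherwise $c(\log N/N)^{2/n}\le E_N\le C(\log N/N)^{2/n}$.
\item[(c)] If $D^2F$ is nonsingular at some point of $K$, every such triangulation with $M$ simplices has error at least $cM^{-2/n}$. In particular, $E_N\ge c/(2N)$ if $n=2$.
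\end{enumerate}
\end{theorem}
\noindent\emph{Proof in Section~\ref{sec:pf-smooth}.} Part (a) covers all harmonic functions. It also covers all products $x_1\cdots x_n$ and other multilinear polynomials, since their Hessians have zero diagonal.

\paragraph{Outline}
Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:reduction} turns a field of norms into a triangulation, and Section~\ref{sec:error} estimates the error on one simplex. Section~\ref{sec:solve} solves the percolation problem. The four theorems are proved in Section~\ref{sec:proofs}.

\section{Definitions}\label{sec:def}

\begin{definition}[Triangulation]
A \emph{triangulation} $\TT$ is a locally finite family of $n$-simplices in $\R^n$, any two of which are disjoint or meet in a common face. It is a triangulation \emph{of} its union, and it is \emph{on} a set $X$ if all its vertices belong to $X$.
\end{definition}

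\begin{definition}[Approximation Error]
We call $\TT$ an \emph{$\eps$-triangulation} if on every $T\in\TT$ some affine function differs from $F$ by at most $\eps$. It is \emph{interpolating} if the affine functions that agree with $F$ at the vertices have this property. The \emph{interpolation error} is the supremum of the difference between these interpolants and $F$.
\end{definition}

\begin{definition}[Triangle Density \cite{Atariah}]
For a triangulation of $\R^2$, the \emph{density} is $\limsup_{\ell\to\infty}\ell^{-2}\,\#\{T\in\TT:T\cap Q_\ell\ne\emptyset\}$, where $Q_\ell=[-\ell/2,\ell/2]^2$.
\end{definition}

\begin{definition}[Graded Field of Norms]
A \emph{field of norms} assigns to every $x\in\R^n$ a norm $\|\cdot\|_x$ induced by an inner product. Put $B_x(r)=\{y:\|y-x\|_x\le r\}$. The field is \emph{$\eta$-graded} if
\[
e^{-\eta}\|\cdot\|_x\le\|\cdot\|_y\le e^{\eta}\|\cdot\|_x\qquad\text{whenever }y\in B_x(100).
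\]
A set is \emph{$\delta$-dense} for the field if it meets every $B_x(\delta)$.
\end{definition}

We write $|v|$ for the standard norm of a vector, $|U|$ for the volume of a set, and $\|H\|$ for the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

Events asserting the existence of a triangulation on $\Pi_\lambda$ are analytic sets, hence measurable after completion. Those in Theorems~\ref{thm:transition} and~\ref{thm:density} are invariant under translations, so they have probability $0$ or $1$ by ergodicity \cite{LP}. Dilating the plane shows that their probability depends only on $\lambda\eps$.

\section{Reduction to a graded field of norms}\label{sec:reduction}

The next lemma is a variant of results in \cite{BWY,BDG}. We prove it because we need it for fields that are discontinuous and have unbounded anisotropy.

\begin{lemma}[From norms to simplices]\label{lem:mesh}
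There are constants $\eta\in(0,\frac1{100}]$ and $\delta,c_0>0$, depending only on $n$, with the following property. If $X$ is $\delta$-dense for an $\eta$-graded field of norms, then there is a triangulation of $\R^n$ on $X$ in which every simplex containing a point $x$ has diameter at most $3$ and volume at least $c_0$, both measured in $\|\cdot\|_x$.
\end{lemma}

\begin{proof}
We assume $\eta\le\frac1{100}$ and decrease $\eta$ in Step~3.

\textbf{Step 1: A net.}
Let $P$ be a maximal set such that $\|p-p'\|_p\ge1$ for all distinct $p,p'\in P$. By maximality, every $z$ has some $p\in P$ with $\|z-p\|_z\le e^\eta$. The points of $P\cap B_x(100)$ are $e^{-\eta}$-separated in $\|\cdot\|_x$, so there are at most $M=M(n)$ of them. Thus $P$ is locally finite. Write $P=\{p_1,p_2,\dots\}$.

\textbf{Step 2: Perturbation into $X$.}
We choose points $q_i\in X\cap B_{p_i}(\frac15)$ in order, measuring in $\|\cdot\|_{p_i}$ at step $i$. At most $M$ earlier points $q_l$ lie in $B_{p_i}(70)$. Call the affine hull of at most $n$ of them, or the sphere through $n+1$ affinely independent ones, an \emph{obstacle}. There are at most $2^M$ obstacles. The $2\rho$-neighborhood of a hyperplane, or of a sphere of any radius, meets $B_{p_i}(\frac1{10})$ in volume at most $C_n\rho$. So for a suitable $\rho=\rho(n)\le\frac1{10}$, some $z\in B_{p_i}(\frac1{10})$ has distance at least $2\rho$ from all obstacles. Put $\delta=\rho/2$ and take $q_i\in X\cap B_z(\delta)$. Then $q_i\in B_{p_i}(\frac15)$, and $q_i$ has distance at least $\rho$ from all obstacles.

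The set $V=\{q_1,q_2,\dots\}$ is locally finite. For every $z\in B_x(30)$ there is a $q\in V$ with
\begin{equation}\label{eq:dense}
\|z-q\|_x\le e^{2\eta}+e^\eta/5<3/2.
\end{equation}

\textbf{Step 3: Nearby norms give the same in-sphere tests.}
Fix $x$ and use coordinates that are orthonormal for $\|\cdot\|_x$. If $q_i\in B_x(30)$, then $p_i\in B_x(31)$ and $B_x(30)\subset B_{p_i}(70)$. List any $n+1$ points of $V\cap B_x(30)$ by increasing index. Each has distance at least $\rho/2$ from the affine hull of its predecessors, so they span a simplex of volume at least $c_0:=(\rho/2)^n/n!$.

Now take $n+2$ points $q$ of $V\cap B_x(30)$, and let $q_i$ be the last of them. For $y\in B_x(31)$, let $\Delta_y$ be the determinant with rows $(1,\,q-x,\,\|q-x\|_y^2)$. Up to sign, $\Delta_{p_i}$ equals $n!$ times the volume spanned by the first $n+1$ points, times the power of $q_i$ with respect to their circumsphere in $\|\cdot\|_{p_i}$. Hence $|\Delta_{p_i}|\ge n!\,c_0\rho^2$. On the other hand, $|\Delta_y-\Delta_{p_i}|\le C_n\eta$. Fix $\eta$ so small that $\Delta_y$ is nonzero and has the same sign for all $y\in B_x(31)$. Then no $n+2$ points of $V\cap B_x(30)$ are cospherical in any of these norms. Moreover, whether one of them lies inside the sphere through the others does not depend on $y$.

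\textbf{Step 4: Gluing.}
Let $\mathcal D_x$ be the Delaunay triangulation of $V\cap B_x(20)$ in the norm $\|\cdot\|_x$. By \eqref{eq:dense}, an open ball that avoids this set and has $x$ in its closure has radius at most $3/2$, and no such half-space exists. So the simplices of $\mathcal D_x$ containing $x$ cover a neighborhood of $x$. Their circumballs lie in $B_x(3)$, and their diameters are at most $3$.

Let $T$ be one of them and let $y\in T$. Then $T\subset B_y(20)\subset B_x(30)$, so Step~3 gives $T\in\mathcal D_y$. Define
\[
\TT=\{T: T\in\mathcal D_x\text{ for some }x\in T\}.
\]
For every $y$, the members of $\TT$ containing $y$ are exactly the members of $\mathcal D_y$ containing $y$. Thus $\TT$ covers $\R^n$, and two intersecting members meet in a common face. The finitely many members containing $y$ cover an open neighborhood of $y$, which no other member can enter. So $\TT$ is locally finite.
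\end{proof}

We fix $\eta,\delta,c_0$ from now on, and put $R=\sqrt n/\delta$ and $L=100R$.

\section{Error analysis of a single simplex}\label{sec:error}

\subsection{Upper and lower bounds}

\begin{lemma}[Upper bounds]\label{lem:upper}
Let $T$ be a simplex.
\begin{enumerate}
\item[(i)] If $|v^\top D^2F(y)v|\le\kappa$ for all $y\in T$ and $v\in T-T$, then the interpolation error on $T$ is at most $\kappa/2$.
\item[(ii)] If an affine function is within $\eps$ of $F$ on $T$, then every simplex contained in $T$ has interpolation error at most $2\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), expand $F$ to first order at $x\in T$. The remainder at each vertex is at most $\kappa/2$ in absolute value, and the error at $x$ is a convex combination of these remainders. For (ii), the interpolant is within $\eps$ of the given affine function at the vertices of the smaller simplex, and hence on all of it.
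\end{proof}

\begin{lemma}[Lower bounds]\label{lem:lower}
Let an affine function $f$ be within $\eps$ of $F$ on a simplex $T$, and let $B$ be an open ball with center $z$ and radius $r$ on which $F$ is $C^2$.
\begin{enumerate}
\item[(i)] If $z\in T$, no vertex of $T$ lies in $B$, and $D^2F\succeq\mu I$ on $B$ or $D^2F\preceq-\mu I$ on $B$, then $\eps\ge\mu r^2/16$.
\item[(ii)] If $|\det H|\ge\gamma>0$ for all $H$ in the closed convex hull of $D^2F(B)$, then $|T\cap B|\le C_n\gamma^{-1/2}\eps^{n/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $T$ contains a radius of $B$. The second difference of $F-f$ at its endpoints and midpoint has absolute value at least $\mu r^2/4$ and at most $4\eps$.

In (ii), assume that $T\cap B$ has interior points. Let $u\mapsto a+Wu$ map the unit ball onto its John ellipsoid, so that $|T\cap B|\le C_n|\det W|$. Put $g(u)=(F-f)(a+Wu)$, and fix a smooth probability density $\psi$ supported inside the unit ball. The matrix $\int\psi\,D^2g=\int g\,D^2\psi$ has entries of size at most $C_n\eps$. It equals $W^\top HW$, where $H$ is an average of $D^2F$ over $B$. Hence $\gamma(\det W)^2\le C_n\eps^n$.
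\end{proof}

For $F(x,y)=xy$ we also use the \emph{edge product} $k=F(v-u)$ of a segment $uv$, and three facts from \cite[Sections 4 and 5.2]{BHH}. The interpolation error of a triangle is the maximum of $|k|/4$ over its edges. Every edge of an $\eps$-triangulation satisfies $|k|\le8\eps$. The area $a$ of a triangle with edge products $k,k',k''$ satisfies
\begin{equation}\label{eq:area}
4a^2=(k''-k-k')^2-4kk'.
\end{equation}

\subsection{Pseudo-Euclidean motion}

A \emph{stretch} is a linear map $A$ that multiplies two orthonormal vectors $w,w'$ by $e^\eta$ and $e^{-\eta}$, respectively, and fixes their orthogonal complement. It preserves volume. For $xy$ and the coordinate vectors it is a pseudo-Euclidean motion. In general it need not preserve a quadratic form, but it can be chosen so as not to enlarge it.

\begin{lemma}[Adapted stretch]\label{lem:stretch}
For every symmetric matrix $H$ that is not definite there is a stretch $A$ such that
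\[
|v^\top Hv|\le\|H\|\,|A^{-t}v|^2\qquad\text{for all }v\in\R^n\text{ and all integers }t\ge0.
\]
\end{lemma}
\begin{proof}
Choose a unit vector $w$ with $w^\top Hw=0$. As $Hw\perp w$, there is a unit vector $w'\perp w$ with $Hw\in\R w'$. In an orthonormal basis starting with $w,w'$, the first row and column of $H$ vanish except in positions $(1,2)$ and $(2,1)$. Passing to $A^tHA^t$ leaves these two entries unchanged and increases no other entry in absolute value. So $\|A^tHA^t\|\le\|H\|$.
\end{proof}

\section{Solving the percolation problem}\label{sec:solve}

We now look for a slowly varying exponent $t(x)$ such that the sample is dense for the norms $|A^{-t(x)}v|/R$.

\paragraph{Section roadmap.}
Section~\ref{sec:cells} encodes the problem in a graph of bounded degree. Section~\ref{sec:thin} shortens walks in this graph so that their holes hardly overlap, and Section~\ref{sec:prob} deduces that long obstructions are unlikely. Section~\ref{sec:hills} constructs $t(x)$.

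\subsection{Cells and permitted walks}\label{sec:cells}

Let $A$ be a stretch. The \emph{cells of level} $t\in\{0,1,2,\dots\}$ are the sets $A^t(z+[0,1)^n)$ with $z\in\Z^n$. They have volume $1$ and partition $\R^n$. We write $c_t(x)$ for the one containing $x$. Two distinct cells of levels $t\le t'\le t+1$ are \emph{adjacent} if they contain points $x,y$ with $|A^{-t}(x-y)|\le2L$. The resulting graph is the \emph{page} of $A$. Level $0$ is the same in all pages. A \emph{book} is the disjoint union of at most $3^n$ pages, with their level-$0$ parts identified. Its degrees are bounded by a constant $D=D(n)$. We write $d$ for its graph distance and $\mathcal B(c,r)$ for its closed balls.

Given $X\subset\R^n$, a cell is \emph{empty} if it contains no point of $X$. A \emph{height} is an integer-valued function $\varphi$ on cells that changes by at most $1$ along each edge. A walk is \emph{$\varphi$-permitted} if each of its steps has an empty endpoint or lowers $\varphi$ by $1$.

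A permitted walk that does not lose height must spend a fixed fraction of its time on empty cells. This alone does not make it exponentially unlikely, because a square hole of area $a$ in the plane contains on the order of $a\log a$ cells. We first have to discard cells that witness the same hole.

\subsection{Thinning a walk}\label{sec:thin}

Call distinct cells $c^1,\dots,c^m$ \emph{sparse} if, for every $i$ and every integer $s\ge1$, fewer than $8s^3$ of $c^1,\dots,c^{i-1}$ lie in $\mathcal B(c^i,s)$.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose that there is a $\varphi$-permitted walk from $a$ to $b$ and that $\varphi(b)\ge\varphi(a)$. Then, for some $m\ge0$, there is a walk from $a$ to $b$ of length at most $12m$ that visits a sparse sequence of $m$ empty cells.
\end{lemma}
\begin{proof}
Follow the given walk until it reaches an empty cell, possibly $a$ itself, and mark this cell as $c^1$. After marking $c^i$, let $r_i$ be the largest integer $r\ge1$ such that $\mathcal B(c^i,r)$ contains at least $r^3$ of $c^1,\dots,c^i$. Move along a shortest path to the last visit of the given walk to $\mathcal B(c^i,2r_i)$. From there follow the given walk again, and mark the first empty cell after that visit as $c^{i+1}$. Continue until the given walk ends, and let $m$ be the number of marked cells. By construction,
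\begin{equation}\label{eq:exit}
d(c^l,c^i)>2r_l\qquad\text{for }l<i.
\end{equation}

\emph{Sparsity.} Suppose that $\mathcal B(c^i,s)$ contains at least $8s^3$ earlier marked cells, and let $c^l$ be the last of them. All of them lie in $\mathcal B(c^l,2s)$, so $r_l\ge2s$. This contradicts \eqref{eq:exit}.

\emph{Length.} Fix $r$. By \eqref{eq:exit}, the balls $\mathcal B(c^i,r)$ with $r_i=r$ are disjoint. Each contains at least $r^3$ marked cells, so there are at most $m/r^3$ of them. Therefore
\[
\sum_ir_i\le m\sum_{r\ge1}r^{-2}\le2m,
\]
and the shortest paths have total length at most $4m$. At most $2m$ further steps enter a marked cell or leave the end of a shortest path. Every remaining step is a step of the given walk between nonempty cells, so it lowers $\varphi$. Since $\varphi(b)\ge\varphi(a)$, there are at most $6m$ remaining steps.
\end{proof}

\begin{lemma}[Volume of sparse families]\label{lem:volume}
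The union of a sparse sequence of $m\ge1$ cells of a book has volume at least $c_1m$, where $c_1=c_1(n)>0$.
\end{lemma}
\begin{proof}
Keep only the $m'\ge3^{-n}m$ cells in a most frequently used page. Suppose that two of them intersect. Their levels then differ by some $s\ge1$. The cells of intermediate levels through a common point form a path, so their graph distance is at most $s$. After a volume-preserving linear map, one cell is a unit cube and the other lies in a slab of width $\sqrt n\,e^{-\eta s}$. So their intersection has volume at most $n^{n/2}e^{-\eta s}$. By sparsity, for each $i$,
\[
\sum_{l<i}|c^l\cap c^i|\le\sum_{s\ge1}8s^3n^{n/2}e^{-\eta s}=:C_1<\infty.
\]
Let $g$ be the sum of the indicator functions of the $m'$ cells. Then $\int g=m'$ and $\int g^2\le(1+2C_1)m'$. By Cauchy--Schwarz, the union has volume at least $m'/(1+2C_1)$.
\end{proof}

\subsection{Long permitted walks are unlikely}\label{sec:prob}

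\begin{proposition}\label{prop:walk}
There are $\lambda_0,\beta>0$, depending only on $n$, with the following property. Let $\lambda\ge\lambda_0$, and let $X$ be a random set such that
\begin{equation}\label{eq:void}
\PP(X\cap U=\emptyset)\le e^{-\lambda|U|}\qquad\text{for every finite union $U$ of cells.}
\end{equation}
Fix a book, a height $\varphi$, a cell $a$, and $s\ge1$. The probability that a $\varphi$-permitted walk leads from $a$ to some cell $b$ with $\varphi(b)\ge\varphi(a)$ and $d(a,b)\ge s$ is at most $e^{-\beta\lambda s}$.
\end{proposition}
\begin{proof}
On this event, Lemma~\ref{lem:thin} applies with some $m\ge s/12$. There are at most $(D+1)^{12m}$ walks of length at most $12m$ from $a$, and at most $2^{12m+1}$ ways to mark positions on each. By Lemma~\ref{lem:volume} and \eqref{eq:void}, a given sparse sequence of $m$ cells is empty with probability at most $e^{-c_1\lambda m}$. The probability in question is thus at most $\sum_{m\ge s/12}(C_ne^{-c_1\lambda})^m$. For large $\lambda_0$, this is at most $e^{-c_1\lambda s/24}$.
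\end{proof}

\subsection{Hills}\label{sec:hills}

Fix one page, with stretch $A$, and use the level as the height. For a set $Z$ of empty cells of level $0$, the \emph{hill} $\HH(Z)$ consists of all cells reachable from $Z$ by permitted walks in this page, including $Z$ itself. If $c_t(x)\in\HH(Z)$ and $t\ge1$, then $c_{t-1}(x)\in\HH(Z)$. Put
\[
t_Z(x)=\sup\bigl(\{0\}\cup\{t:c_t(x)\in\HH(Z)\}\bigr).
\]

\begin{lemma}[The top of a hill]\label{lem:hill}
Assume that $t_Z$ is finite everywhere. Let $x\in\R^n$ and $t=t_Z(x)$.
\begin{enumerate}
\item[(i)] If $t\ge1$ or $c_0(x)\in Z$, then $c_t(x)$ is not empty.
\item[(ii)] If $|A^{-t}(y-x)|\le L$, then $|t_Z(y)-t|\le1$. If in addition $t\ge1$, then $c_0(y)\in\HH(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $c_t(x)$ belongs to $\HH(Z)$. If it were empty, the step to $c_{t+1}(x)$ would be permitted, contrary to the definition of $t$.

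In (ii), we have $|A^{-(t\pm1)}(y-x)|\le e^\eta L\le2L$. If $t\ge1$, the step from $c_t(x)$ down to $c_{t-1}(y)$ is permitted. So $t_Z(y)\ge t-1$ and $c_0(y)\in\HH(Z)$. If $t_Z(y)\ge t+2$, the step from $c_{t+2}(y)$ down to $c_{t+1}(x)$ would give $t_Z(x)>t$.
\end{proof}

For a non-quadratic function the adapted stretch changes from place to place, possibly discontinuously. We therefore allow hills in several pages.

\begin{proposition}[From hills to simplices]\label{prop:hills}
Let $A_1,\dots,A_J$ be stretches, and let $Z_1,\dots,Z_J$ partition the empty cells of level $0$. Form the hill $\HH_j$ of $Z_j$ in the page of $A_j$, and put $t_j=t_{Z_j}$. Assume that all $t_j$ are finite and that no two hills share a cell of level $0$. Then at each $x$ at most one $t_j(x)$ is positive. Put $A(x)=A_j^{t_j(x)}$ for that $j$, and $A(x)=I$ if there is none. There is a triangulation of $\R^n$ on $X$ such that
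\begin{equation}\label{eq:simplices}
|T|\ge c_0R^n\quad\text{and}\quad|A(x)^{-1}v|\le3R\qquad\text{for all simplices $T$, all }x\in T,\ v\in T-T.
\end{equation}
\end{proposition}
\begin{proof}
If $t_j(x)\ge1$, then $c_0(x)\in\HH_j$, which gives uniqueness. Define $\|v\|_x=|A(x)^{-1}v|/R$ and let $y\in B_x(100)$. Suppose that $t_j(x)\ge1$. By Lemma~\ref{lem:hill}(ii), $c_0(y)\in\HH_j$, so $t_i(y)=0$ for $i\ne j$. The same lemma gives $|t_j(y)-t_j(x)|\le1$. If instead all $t_j(x)$ vanish, then all $t_j(y)$ are at most $1$. In both cases the norms at $x$ and $y$ differ by a factor of at most $e^\eta$.

If $t_j(x)\ge1$, the cell through $x$ of level $t_j(x)$ in page $j$ is nonempty by Lemma~\ref{lem:hill}(i). If all $t_j(x)$ vanish, the same statement shows that $c_0(x)$ is nonempty, since an empty $c_0(x)$ would belong to some $Z_j$. In both cases the cell has diameter $\sqrt n/R=\delta$ in $\|\cdot\|_x$. So $X$ is $\delta$-dense, and Lemma~\ref{lem:mesh} applies. The volume bound follows from $\det A(x)=1$.
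\end{proof}

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Quadratic functions}\label{sec:pf-quadratic}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
If $H$ is definite, apply Lemma~\ref{lem:lower}(i) to the arbitrarily large balls that $\Pi_\lambda$ misses.

Suppose that $H$ is not definite. By scaling, it suffices to treat one intensity $\lambda$ depending only on $n$. We take any $\lambda\ge\max(\lambda_0,5n\eta/\beta)$. Let $X=\Pi_\lambda$, let $A$ be the stretch from Lemma~\ref{lem:stretch}, and let $Z$ be the set of all empty cells of level $0$.

Suppose that a cell of level $t\ge1$ lies in $\HH(Z)$. Reverse a permitted walk that leads to it. The reversed walk is permitted for the height $\varphi=-\text{level}$. It gains height, and its ends are at distance at least $t$. By Proposition~\ref{prop:walk}, a given cell of level $t$ therefore lies in $\HH(Z)$ with probability at most $e^{-\beta\lambda t}$.

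At most $C_ne^{4n\eta t}$ cells of level $t$ meet the ball $\{|x|\le e^{4\eta t}\}$. By Borel--Cantelli, almost surely none of them lies in $\HH(Z)$ once $t$ is large. So $t_Z$ is finite, and
\begin{equation}\label{eq:growth}
e^{\eta t_Z(x)}=O\bigl((1+|x|)^{1/4}\bigr).
\end{equation}
Taking $t=1$, we also record that for every bounded set $U$,
\begin{equation}\label{eq:flat}
\PP(t_Z\not\equiv0\text{ on }U)\le C_Ue^{-\beta\lambda}.
\end{equation}

Proposition~\ref{prop:hills} with $J=1$ gives a triangulation $\TT_0$ on $\Pi_\lambda$. By \eqref{eq:simplices}, Lemma~\ref{lem:stretch} and Lemma~\ref{lem:upper}(i), its interpolation error is at most $\frac92R^2\|H\|$. Almost surely no $n+1$ points of $\Pi_\lambda$ lie in a hyperplane, and each simplex contains only finitely many of them. Insert the unused points one at a time, each time splitting the simplex that contains the point into $n+1$ simplices. By Lemma~\ref{lem:upper}(ii), the final error is at most twice the original one.
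\end{proof}

\begin{remark}
For a Lorentzian form, the theorem says that a Poisson process in Minkowski space is the vertex set of a locally finite triangulation whose edges have bounded proper length. Our construction singles out a frame. By the theorem of Bombelli, Henson and Sorkin \cite{BHS}, no such construction can be measurable and Lorentz equivariant.
\end{remark}

\subsection{The phase transition}\label{sec:pf-transition}

We do not prove non-existence by counting vertices in a large square, since the triangles meeting the square may have their vertices far outside it. We count strips of triangles.

A \emph{strip of length $m$} from an edge $e_0$ consists of distinct points $z_1,\dots,z_m$, none an endpoint of $e_0$, and segments $e_1,\dots,e_m$, where $e_i$ joins $z_i$ to an endpoint of $e_{i-1}$. Its \emph{triangles} are spanned by $e_{i-1}$ and $z_i$.

\begin{lemma}[Long strips]\label{lem:strip}
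In a triangulation of $\R^2$, from every edge there are arbitrarily long strips whose triangles belong to the triangulation.
\end{lemma}
\begin{proof}
Let $e_0$ be the given edge, and let $e$ be an edge at graph distance greater than $m$ from it. The edge graph is $2$-connected, because the neighbors of each vertex form a cycle. By Menger's theorem, two disjoint paths $P_1,P_2$ join the endpoints of $e_0$ to those of $e$. Together with $e_0$ and $e$ they bound a polygon. Choose them so that this polygon contains as few triangles as possible.

No path through the interior of the polygon joins two vertices of the same $P_i$, since rerouting along it would remove triangles. Suppose that the polygon has interior vertices, and let $S$ be a component of the graph they induce. Every vertex is interior to the convex hull of its neighbors. So the convex hull of $S$ and its neighbors has at least three extreme points, none of them in $S$. They lie on $P_1\cup P_2$, and two lie on the same path, a contradiction.

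Thus the polygon is triangulated by diagonals that all join $P_1$ to $P_2$. Taken in order from $e_0$ to $e$, they form a strip of length at least $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
The probability that an $\eps$-triangulation exists is $0$ or $1$. It depends only on $\lambda\eps$ and is monotone in $\eps$. This defines $\tau_c$, and likewise the other two thresholds. They lie in $[\tau_c,2\tau_c]$ because interpolants are continuous and Lemma~\ref{lem:upper}(ii) holds.

\textbf{Upper bound (existence):} Theorem~\ref{thm:quadratic} gives $\tau_c<\infty$.

\textbf{Lower bound (non-existence):} Scale so that $8\eps=1$, and assume $32\sqrt3\,\lambda<1$. Every edge of an $\eps$-triangulation has $|k|\le1$. Fix a segment $uv$ with edge product $0<|k|\le1$. The map
\[
z\mapsto(k',k'')=(F(z-u),F(z-v))
\]
is at most two-to-one, since $k'-k''$ confines $z$ to a line on which $k'$ is a nonconstant quadratic. Its Jacobian has absolute value twice the area of $uvz$, which is given by \eqref{eq:area}. Restrict Lebesgue measure to the points $z$ with $|k'|,|k''|\le1$. Its image under $z\mapsto k'$ then has density at most
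\[
2\int_{|s|\le3,\ s^2>4kk'}\frac{ds}{\sqrt{s^2-4kk'}}
\le4\operatorname{arsinh}\frac{3}{2\sqrt{|kk'|}}
\le4\sqrt3\,|kk'|^{-1/4}.
\]
Here we substituted $s=k''-k-k'$ and used $\operatorname{arcosh}y\le\operatorname{arsinh}y\le\sqrt{2y}$.

Consider strips of length $m$ from a fixed edge with product $0<|k_0|\le1$ whose points lie in $\Pi_\lambda$ and whose triangles have all edge products in $[-1,1]$. There are two choices of $e_i$ at each step, and the $z_i$ are distinct. By the Mecke formula \cite{LP}, the expected number of such strips is at most
\[
(8\sqrt3\,\lambda)^m\int_{[-1,1]^m}\prod_{i=1}^m|k_{i-1}k_i|^{-1/4}\,dk_1\cdots dk_m
\le|k_0|^{-1/4}(32\sqrt3\,\lambda)^m,
\]
where we used $\int_{-1}^1|k|^{-1/2}dk=4$. This tends to $0$. Applying the Mecke formula to the initial edge as well, we find that almost surely no pair of points of $\Pi_\lambda$ starts arbitrarily long strips of this kind. By Lemma~\ref{lem:strip}, there is no $\eps$-triangulation. Our assumption was $\lambda\eps<\frac1{256\sqrt3}$, so the bound on $\tau_c$ follows.
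\end{proof}

\subsection{Optimal triangle density}\label{sec:pf-density}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We start from the triangulation $\TT_0$ of Section~\ref{sec:pf-quadratic} and replace most of it by pieces of an optimal tiling. By scaling, we may fix $\eps=18R^2\|H\|$ and let $\lambda\to\infty$. Then $\TT_0$ has interpolation error at most $\eps/4$, and its triangles have area at least $c_0R^2$. We treat the general and the interpolating case together. A triangle is \emph{safe} if its error, in the respective sense, is strictly less than $\eps$. This is an open condition on its vertices.

\textbf{Step 1: The tiling.}
Take the optimal triangle of \cite{BHH} or \cite{Pottmann}, respectively, and shrink it slightly. We obtain a safe triangle $T^*$ with vertices $0,v_2,v_3$, whose area $a^*$ is such that $1/a^*$ is at most $1+\theta/2$ times the optimal density. Translates of $\pm T^*$ are safe.

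Every triangle with vertices on the two edges of $T^*$ through $0$ is also safe. In the general case this follows by restriction. In the interpolating case we have $F(v_2)=F(v_3)=-F(v_3-v_2)=\kappa$ with $0<\kappa<4\eps$. The claim follows because
\[
F(sv_2-s'v_3)=\kappa(s^2-3ss'+s'^2)\in[-\kappa,\kappa]\qquad\text{for }s,s'\in[0,1].
\]

\textbf{Step 2: Replacing a patch.}
For a large integer $m$, tile the plane by translates $P$ of the parallelogram spanned by $mv_2$ and $mv_3$. Call $P$ \emph{clean} if $t_Z\equiv0$ on $P$ and every point of $P$ is within distance $\gamma$ of $\Pi_\lambda$. For clean $P$, let the \emph{patch} $\UU$ be the set of triangles of $\TT_0$ contained in $P$. All triangles meeting $P$ have diameter at most $3R$. So $\UU$ covers every point of $P$ at distance more than $3R$ from $\partial P$.

We claim that for a suitable $\gamma=\gamma(m)>0$, the union of $\UU$ can be retriangulated on $\Pi_\lambda$, keeping its boundary edges, with at most $2m^2+Cm$ safe triangles. Here $C$ does not depend on $m$.

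First allow new vertices anywhere. Let $W\subset P$ be a translate of the parallelogram spanned by $m'v_2$ and $m'v_3$, where $m'=m-O(1)$. Place it at distance more than $4R$ from $\partial P$ and in general position with respect to $\UU$. Fill $W$ with $2m'^2$ translates of $\pm T^*$. Outside $W$ keep the edges of $\UU$, and add their crossings with $\partial W$ as vertices. Triangulate the resulting polygons without further vertices. Only $O(m)$ triangles of $\UU$ are not inside $W$, so the total is at most $2m^2+Cm$. The triangles inside $W$ are safe by Step~1, because $\partial W$ is parallel to $v_2$ and $v_3$. Those outside are safe by Lemma~\ref{lem:upper}(ii).

Now suppose that no $\gamma$ works. Then there are patches $\UU_i$ in a fixed $P$, with point sets $X_i$ that come within $1/i$ of every point of $P$, for which the claim fails. The triangles of these patches, and all triangles touching them, have angles and altitudes bounded below. So along a subsequence the $\UU_i$ have the same combinatorial type and converge to a triangulation $\UU$. It satisfies the same bounds on diameter, area, error and covered region. Retriangulate $\UU$ as above. Move the old vertices to their positions in $\UU_i$ and the new ones to nearby points of $X_i$. For large $i$ the result is a triangulation by safe triangles. It has the same boundary edges as $\UU_i$, hence the same union. This contradiction proves the claim.

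\textbf{Step 3: Counting.}
Shifting the grid of each level by an arbitrary vector affects none of the estimates in Sections~\ref{sec:solve} and~\ref{sec:pf-quadratic}. Use independent uniform shifts, so that $t_Z$ and $\Pi_\lambda$ are jointly stationary. Let $p$ be the probability that a parallelogram is not clean. For fixed $m$, \eqref{eq:flat} and the Poisson void probabilities give $p\to0$ as $\lambda\to\infty$. By the ergodic theorem, the parallelograms that are not clean have an asymptotic frequency, whose mean is $p$. With probability at least $\frac12$ it is at most $2p$.

Replace the patch in every clean parallelogram. The remaining triangles of $\TT_0$ have area at least $c_0R^2$. They lie in the union of the other parallelograms and the $3R$-neighborhoods of the boundaries of the clean ones. By \eqref{eq:growth}, all triangles meeting $Q_\ell$ lie in $Q_{\ell+o(\ell)}$. Since $|P|=2m^2a^*$, with probability at least $\frac12$ the density is at most
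\[
\frac1{a^*}+\frac Cm+Cp.
\]
Choose $m$ large and then $\lambda$ large. The event in the theorem then has positive probability, and hence probability $1$.
\end{proof}

\subsection{Smooth functions}\label{sec:pf-smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
Let $X_N$ be the sample. Fix $\lambda=\max(\lambda_0,12n\eta/(\alpha\beta))$ and put
\[
h=\Bigl(\frac{\lambda|\Omega|}N\Bigr)^{1/n},\qquad
X=h^{-1}\bigl(X_N\cup(\R^n\setminus\Omega)\bigr),\qquad
s=\frac{\alpha}{4\eta}\log\frac1h,\qquad \ell=\lceil h^{-1/2}\rceil.
\]
The set $X$ can miss $U$ only if $hU\subset\Omega$, and then it does so with probability $(1-\lambda|U|/N)^N$. So \eqref{eq:void} holds.

\textbf{Step 1: One stretch for each cube.}
Let $S_1,\dots,S_J$ be the cubes $\ell(z+[0,1)^n)$, $z\in\Z^n$, that meet $h^{-1}\Omega$. Every empty cell of level $0$ lies in one of them. Let $\xi_j$ be a point of $K$ nearest to the center of $hS_j$, and let $A_j$ be the stretch that Lemma~\ref{lem:stretch} gives for $D^2F(\xi_j)$.

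Let $G_j$ be the book formed by the pages of those $A_i$ for which the closures of $S_i$ and $S_j$ meet, including $i=j$. On $G_j$ define the height
\[
\varphi_j=\begin{cases}+\text{level}&\text{on page }j,\\-\text{level}&\text{on the other pages.}\end{cases}
\]
Let $I_j$ be the set of cells of $G_j$ reachable by $\varphi_j$-permitted walks from the cells of level $0$ in $S_j$.

Apply Proposition~\ref{prop:walk} to all $O(h^{-n})$ starting cells. Except with probability
\[
O(h^{-n}e^{-\beta\lambda s})=O(h^{2n})=O(N^{-2}),
\]
every cell of $I_j$ in page $j$ is at graph distance less than $s$ from a starting cell in $S_j$, for all $j$. By Borel--Cantelli this holds almost surely for all large $N$. Such a cell has level less than $s$. Its points are within Euclidean distance $Cse^{\eta s}=Csh^{-\alpha/4}$ of $S_j$, which is less than $\ell/4$ for large $N$.

\textbf{Step 2: Disjoint hills.}
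Put each empty cell $a$ of level $0$ into $Z_j$, where $j$ is the smallest index with $a\in I_j$. Let $\HH_j$ be the hill of $Z_j$ in page $j$. Then $\HH_j\subset I_j$, so $t_j<s$ everywhere.

Suppose that $\HH_j$ and $\HH_i$ share a cell $b$ of level $0$, where $j<i$. By Step~1, $S_i$ and $S_j$ are at distance less than $\ell/2$. So their closures meet, and page $i$ belongs to $G_j$. Take a walk in page $i$, permitted for the level, from some $a\in Z_i$ to $b$. Its reverse is $\varphi_j$-permitted. As $b\in I_j$, this gives $a\in I_j$, contrary to the definition of $Z_i$. So Proposition~\ref{prop:hills} applies.

\textbf{Step 3: The error.}
Scale the resulting triangulation by $h$ and keep the simplices that meet $K$. Their diameters are at most $3Rh^{1-\alpha/4}$. For large $N$ they therefore lie in a fixed compact subset of $\Omega$, and their vertices belong to $X_N$. They have volume at least $c_0R^nh^n$, so there are $O(N)$ of them.

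Let $T$ be such a simplex, and let $hx\in T\cap K$, $y\in T$ and $v\in T-T$. If $A(x)=I$, then $|v|\le3Rh$, and so $|v^\top D^2F(y)v|\le Ch^2$. Otherwise $A(x)=A_j^t$ with $1\le t<s$, and $x$ is within $\ell/4$ of $S_j$. Since $hx\in K$, the choice of $\xi_j$ gives $|y-\xi_j|\le Ch^{1/2}$. By \eqref{eq:simplices} and Lemma~\ref{lem:stretch},
\[
|v^\top D^2F(y)v|\le|v^\top D^2F(\xi_j)v|+C|y-\xi_j|^\alpha|v|^2
\le Ch^2+Ch^{\alpha/2}h^{2-\alpha/2}\le Ch^2.
\]
Lemma~\ref{lem:upper}(i) now gives $E_N\le Ch^2\le CN^{-2/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b) and (c)]
For the upper bound in (b), take a grid of cubes of volume $3|\Omega|\log N/N$. Except with probability at most $N^{-2}$, each cube contained in $\Omega$ contains a sample point. Apply Lemma~\ref{lem:mesh} to $X_N\cup(\R^n\setminus\Omega)$ with a constant norm, keep the simplices meeting $K$, and use Lemma~\ref{lem:upper}(i) and Borel--Cantelli.

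For the lower bound, choose a ball in $K$ on which $D^2F$ is uniformly definite. It contains at least $cN/\log N$ disjoint balls of volume $|\Omega|\log N/(4N)$. Each is free of sample points with probability at least $N^{-1/2}$. Multinomial counts are negatively associated \cite{JP}, so the probability that all these balls are occupied is at most $\exp(-cN^{1/2}/\log N)$. Borel--Cantelli and Lemma~\ref{lem:lower}(i) complete the proof of (b).

For (c), choose a ball $B\subset K$ so small that Lemma~\ref{lem:lower}(ii) applies. If $M$ simplices with error at most $\eps$ cover $B$, then $|B|\le CM\eps^{n/2}$. A planar triangulation with at most $N$ vertices has at most $2N$ triangles.
\end{proof}

\begin{remark}[Thin simplices are necessary]
Suppose that $D^2F$ is nonsingular somewhere in $K$, and that the ratio of diameter to inradius is bounded over all simplices. The simplex containing the center of an empty ball of radius $r$ then meets this ball in volume at least $cr^n$. By Lemma~\ref{lem:lower}(ii), the error is at least $c(\log N/N)^{2/n}$. So the rate in part (a) requires aspect ratios that tend to infinity.
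\end{remark}

\section{Conclusion}

Pseudo-Euclidean motions appear in \cite{Pottmann,Atariah,BHH} as a way to normalize one optimal triangle. When they are allowed to vary over the domain, they remove the effect of the holes in a random sample. For $xy$ this yields triangulations of the whole plane above a finite critical intensity, with densities approaching the optimum for free vertices. For $C^{2,\alpha}$ functions it removes the logarithm exactly when the Hessian is nowhere definite.

Three questions remain open. First, we have not determined $\tau_c$, and our upper bound for it is not explicit. Second, we do not know whether $NE_N$ converges for $xy$, or whether a limit would be governed by the threshold for interpolations. Third, for $n\ge3$ the rate $N^{-2/n}$ is shown to be optimal only among triangulations with $O(N)$ simplices. Triangulations of $N$ points in these dimensions can be much larger, and we have not excluded that they do better.

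\end{document}
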